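\documentclass[letterpaper,12pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{informalLB}{Theorem~\ref{thm:lb}}
\newtheorem*{informalUB}{Theorem~\ref{thm:opt}}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\PM}{\mathrm{PM}}
\newcommand{\GM}{\mathrm{GM}}

\title{A Conjugate Prior Suffices: A Short Proof of\\ Minimax Optimality for Budgeted Data Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

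\begin{document}
\maketitle

\begin{abstract}
A planner with a fixed budget buys samples from sources that differ in price and in group composition, and then estimates either a population mean or the vector of group means. Harding, Singh and Kandasamy showed that maximizing the effective sample size and averaging within groups is asymptotically minimax optimal, with the exact leading constant. The difficult half of their theorem is the lower bound, which they derive from a truncated normal posterior and a partly numerical estimate of an integral.

We give a short, self-contained proof of the whole theorem. Once the estimator is clipped to the range of the parameter, the ordinary normal prior can be used even though the means are bounded. The lower bound then follows from conjugacy, Jensen's inequality and one Gaussian tail bound. A single bias--variance identity serves both estimation problems and both directions. For a budget $B$, the remainder improves from $O(B^{-3/2})$ to $O(B^{-2}\log B)$ in the lower bound, and from $o(B^{-1})$ to $O(B^{-2})$ in the upper bound.
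\end{abstract}

\section{Introduction}

The cheapest source of data is seldom the most representative one, so a study with limited funds must trade the size of its sample against its composition. \citet{HSK} proved that, for mean estimation, this trade-off is governed by one number, the effective sample size.

\paragraph{Bounded means}
Their model bounds the group means. It must do so, because a group may be absent from the sample. This appears to exclude the usual proof of a sharp lower bound, since a normal prior gives positive probability to means outside the model. They therefore use a uniform prior, and most of their proof deals with the resulting loss of conjugacy. The case of one group suggests that this can be avoided.

\begin{example}
We observe $n$ draws from $N(\mu,\sigma^2)$, where $|\mu|\le R$. The prior $N(0,\sigma^2/\kappa)$ is worth $\kappa$ extra observations, and its Bayes risk is $\sigma^2/(n+\kappa)$. It violates the constraint with probability at most $2e^{-\kappa R^2/(2\sigma^2)}$. If $\kappa$ is a large multiple of $\log n$, both the extra observations and the violations are negligible. An estimator could still incur an enormous loss on the rare violations, but clipping it to $[-R,R]$ prevents this and does no harm inside the model.
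\end{example}

The budgeted problem has three further features: \emph{(i)} the group counts are random and may vanish; \emph{(ii)} the bound must hold uniformly over sampling plans, including very poor ones; \emph{(iii)} there are two losses to treat. This leads to our question, which we answer affirmatively:
\begin{center}
\itshape Is the conjugate normal calculation enough to prove the full theorem?
\end{center}

\subsection{Model}

\paragraph{Environment}
We use the model of \citet{HSK}. There are $K$ groups and $M$ sources. A draw from source $m$ costs $c_m>0$ and returns a pair $(Z,Y)\in[K]\times\mathbb R$. The label $Z$ has a known distribution $q_m$, and every group has positive probability under some $q_m$. The conditional law $P$ of $Y$ given $Z$ is unknown and common to all sources. For fixed $R,\sigma>0$, it lies in
\[
\cP=\bigl\{P:\ |\mu_z|\le R\ \text{ and }\ \Var(Y\mid Z=z)\le\sigma^2\ \text{ for all }z\bigr\},
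\qquad \mu_z=\E[Y\mid Z=z].
\]

\paragraph{Policies and risks}
A sampling plan $\vn\in\{0,1,2,\dots\}^M$ takes $n_m$ draws from source $m$, all independent, to form a dataset $D$. It is feasible if $\vc^\top\vn\le B$. A policy consists of a feasible plan and an estimator $\hat\theta=\hat\theta(D)$. Given a known target distribution $q_T$ on $[K]$, the risks for the population mean (PM) and the group means (GM) are
\[
\Risk_\PM(\vn,\hat\theta,P)=\E\Bigl[\Bigl(\hat\theta-\sum_zq_T(z)\mu_z\Bigr)^2\Bigr],
\qquad
\Risk_\GM(\vn,\hat\theta,P)=\E\bigl[\|\hat\theta-\mu\|_2^2\bigr].
\]
Taking the supremum over $P\in\cP$ and then the infimum over policies gives the minimax risks $\Risk^*_\PM(B)$ and $\Risk^*_\GM(B)$. Asymptotic notation refers to $B\to\infty$. Its constants depend only on $R$, $\sigma$, the costs and the known group distributions.

\paragraph{A common form for the two problems}
Let $u$ be the uniform distribution on $[K]$, and set
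\[
\text{PM:}\quad q=q_T,\quad L(x)=\Bigl(\sum_zq(z)x_z\Bigr)^2;
\qquad\quad
\text{GM:}\quad q=u,\quad L(x)=\sum_zq(z)^2x_z^2 .
\]
Both problems ask for a vector $\hat\mu$ with small $\E L(\hat\mu-\mu)$. For GM this quantity is the risk divided by $K^2$. For PM it is the risk of $\sum_zq(z)\hat\mu_z$, and any scalar estimator $\hat\theta$ is represented by $\hat\mu=(\hat\theta,\dots,\hat\theta)$.

Let $S$ be the support of $q$, and let $\qmin=\min_{z\in S}q(z)>0$. In both problems,
\begin{equation}\label{eq:max}
0\le L(x)\le\max_{z\in S}x_z^2 .
\end{equation}
If a random vector $X$ has independent, square-integrable coordinates, expanding the squares gives
\begin{equation}\label{eq:bv}
\E L(X)=L(\E X)+\sum_{z\in S}q(z)^2\Var(X_z).
\end{equation}

\subsection{Summary of contributions and techniques}

We reprove the main theorem of \citet{HSK}, namely the matching bounds for both estimation problems in their Sections 2 and 3. We use none of their lemmas and no general lower bound theorem.

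\paragraph{Effective sample size}
Let $N_z$ be the number of observations from group $z$, and let $\lambda_z=\E N_z=\sum_mn_mq_m(z)$. The plan induces the mixture $\bar q_\vn(z)=\lambda_z/\vone^\top\vn$ and has average cost $\bar c(\vn)=\vc^\top\vn/\vone^\top\vn$. With $d(q\|p)=\sum_{z\in S}q(z)^2/p(z)$, its effective sample size is
\begin{equation}\label{eq:neff}
\neff(\vn,q)=\frac{\vone^\top\vn}{d(q\|\bar q_\vn)}=\Bigl(\sum_{z\in S}\frac{q(z)^2}{\lambda_z}\Bigr)^{-1}.
\end{equation}
This is zero if $\lambda_z=0$ for some $z\in S$. Since no term of the sum exceeds the whole,
\begin{equation}\label{eq:count}
\lambda_z\ge\qmin^2\,\neff(\vn,q)\qquad\text{for all }z\in S.
\end{equation}
We write $\vn_T^*$ and $\vn_U^*$ for feasible plans maximizing $\neff(\cdot,q_T)$ and $\neff(\cdot,u)$, respectively.

\paragraph{Lower bound (\S\ref{sec:lb})}
For the population mean, the result reads as follows.

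\begin{informalLB}[Informal]
Every policy has worst-case risk at least $\sigma^2/\neff(\vn_T^*,q_T)-O(B^{-2}\log B)$.
\end{informalLB}

\emph{Proof outline.}
Under the prior of the example, $\mu_z$ has posterior variance $\sigma^2/(N_z+\kappa)$. This is finite at $N_z=0$ and convex in $N_z$, so Jensen's inequality removes the randomness of the counts. By \eqref{eq:count}, adding $\kappa$ to every expected count adds at most $\kappa/\qmin^2$ to the effective sample size. The resulting bound is a decreasing function of $\neff$ alone, which makes the infimum over plans immediate.

\paragraph{Upper bound (\S\ref{sec:method})}
The post-stratified estimator \citep{HS} attains this bound.

\begin{informalUB}[Informal]
With the plan $\vn_T^*$, the post-stratified estimator has worst-case risk at most $\sigma^2/\neff(\vn_T^*,q_T)+O(B^{-2})$.
\end{informalUB}

The lower bound applies \eqref{eq:bv} given the data, and the upper bound applies it given the labels.

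\subsection{Related Work}

\paragraph{The original proof}
The theorem and the optimal policies are due to \citet{HSK}, whose proof is the only one we know of in the literature. They use a normal prior to show that unbounded means give infinite risk, but a uniform prior for the main bound. That bound requires the variance of a truncated normal, the marginal law of the group averages, and the inequality
\[
\int_{\mathbb R}\frac{(\phi(x+C)-\phi(x-C))^2}{\Phi(x+C)-\Phi(x-C)}\,dx\le8\qquad(C>0),
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function. They establish it on three regions, one of them by numerical evaluation. Their remainder contains negative powers of $\bar q_\vn$, and so must still be controlled in the infimum over plans. None of these steps is needed here.

\paragraph{Priors that leave the parameter set}
Using a Gaussian prior that is only nearly supported on the parameter set, restricting the estimator to that set, and bounding the excess by Cauchy--Schwarz is a classical device. We take it from the proof of the theorem of \citet{Pinsker}, as presented by \citet[Chapter~3]{Tsybakov}. Our contribution is to observe that this device, together with \eqref{eq:bv} and \eqref{eq:count}, settles the budgeted problem.

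\paragraph{Information inequalities}
For the population mean with one fixed source, \citet{LMS} obtained the same leading constant in the language of off-policy evaluation. Their lower bound invokes a generalized Cram\'er--Rao theorem and gives no remainder. The other standard tool for sharp constants is the van Trees inequality \citep{GL,GS,Young}. With the squared-cosine prior \citep[see][]{Bickel}, it could replace our posterior calculation and would remove the logarithm from our remainder. Written out, that route needs the Fisher information of the prior and of the data, an integration by parts, and a Cauchy--Schwarz argument for the vector of scores, followed by the same comparison of plans. Our proof reads the posterior variance off a completed square and takes no derivatives.

\paragraph{Inverse moments}
For the upper bound we combine two old ideas: comparing $1/k$ with inverse factorials \citep{Stephan}, and integrating the probability generating function \citep{CS}. They replace the infinite Taylor expansion used by \citet{HSK}.

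\section{Lower Bounds}\label{sec:lb}

\citet{HSK} express the leading terms through the average cost, as
\[
V_\PM(B)=\frac{\sigma^2\,\bar c(\vn_T^*)\,d(q_T\|\bar q_{\vn_T^*})}{B},
\qquad
V_\GM(B)=\frac{K^2\sigma^2\,\bar c(\vn_U^*)\,d(u\|\bar q_{\vn_U^*})}{B}.
\]
We state the bounds both in this form and in terms of $\neff$.

\begin{theorem}\label{thm:lb}
The minimax risks satisfy
\begin{align*}
\Risk^*_\PM(B)&\ge\frac{\sigma^2}{\neff(\vn_T^*,q_T)}-O\Bigl(\frac{\log B}{B^2}\Bigr)=V_\PM(B)-O\Bigl(\frac{\log B}{B^2}\Bigr),\\
\Risk^*_\GM(B)&\ge\frac{K^2\sigma^2}{\neff(\vn_U^*,u)}-O\Bigl(\frac{\log B}{B^2}\Bigr)=V_\GM(B)-O\Bigl(\frac{\log B}{B^2}\Bigr).
\end{align*}
\end{theorem}

An integer plan may leave part of the budget unspent. The following lemma shows that the two forms nevertheless agree up to $O(B^{-2})$.

\begin{lemma}\label{lem:budget}
Let $\vn^*$ maximize $\neff(\cdot,q)$ over feasible plans, and let $\nu^*=\neff(\vn^*,q)$. Then $\nu^*=\Omega(B)$ and $\bar c(\vn^*)\,d(q\|\bar q_{\vn^*})/B=1/\nu^*+O(B^{-2})$.
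\end{lemma}

\begin{proof}
Sampling equally from all sources gives $\nu^*\ge\lfloor B/\vc^\top\vone\rfloor\,\neff(\vone,q)$, and $\neff(\vone,q)>0$ because every group occurs in some source. Once $\nu^*>0$, an extra draw from a source that gives positive mass to $S$ strictly increases \eqref{eq:neff}. That draw must be unaffordable, so $\vc^\top\vn^*=B-O(1)$. Finally, $\bar c(\vn^*)\,d(q\|\bar q_{\vn^*})=\vc^\top\vn^*/\nu^*$ by definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix a policy $(\vn,\hat\theta)$ and write $\nu=\neff(\vn,q)$. On $\cP$, each coordinate of the estimand lies in $[-R,R]$, so clipping each coordinate of $\hat\theta$ to this interval cannot increase the risk. In the common form we may therefore assume $\|\hat\mu\|_\infty\le R$. Let $r=\sup_{P\in\cP}\E L(\hat\mu-\mu)$.

For $\kappa>0$, draw $\mu\sim N(0,(\sigma^2/\kappa)I_K)$ independently of the labels. Given $\mu$ and the labels, draw independent responses $Y_i\sim N(\mu_{Z_i},\sigma^2)$. We bound the expected loss in this experiment from both sides.

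\emph{From below.}
The posterior density of $\mu$ is proportional to
\[
\prod_{z\in[K]}\exp\Bigl(-\frac{N_z+\kappa}{2\sigma^2}\,\mu_z^2+\frac{\mu_z}{\sigma^2}\sum_{i:Z_i=z}Y_i\Bigr).
\]
Thus, given $D$, the $\mu_z$ are independent normals with variances $\sigma^2/(N_z+\kappa)$. Applying \eqref{eq:bv} given $D$, and then Jensen's inequality, we get
\begin{equation}\label{eq:below}
\E L(\hat\mu-\mu)
\ \ge\ \sum_{z\in S}\E\,\frac{\sigma^2q(z)^2}{N_z+\kappa}
\ \ge\ \sum_{z\in S}\frac{\sigma^2q(z)^2}{\lambda_z+\kappa}
\ \ge\ \frac{\sigma^2}{\nu+\kappa/\qmin^2}.
\end{equation}
For $\nu>0$, the last step follows from \eqref{eq:neff}, because \eqref{eq:count} gives $\lambda_z+\kappa\le\lambda_z\bigl(1+\kappa/(\qmin^2\nu)\bigr)$. For $\nu=0$, it follows by keeping one term with $\lambda_z=0$.

\emph{From above.}
If $\|\mu\|_\infty\le R$, the conditional law of the responses belongs to $\cP$, so the expected loss given $\mu$ is at most $r$. Otherwise, \eqref{eq:max} and the clipping give
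\[
L(\hat\mu-\mu)\le4\|\mu\|_\infty^2\le4\sum_{z\in[K]}\mu_z^2\,\Ind{|\mu_z|>R}.
\]
We have $\E\mu_z^4=3\sigma^4/\kappa^2$ and $\Pr(|\mu_z|>R)\le2e^{-\kappa R^2/(2\sigma^2)}$. Since $4\sqrt6<10$, Cauchy--Schwarz yields
\begin{equation}\label{eq:above}
\E L(\hat\mu-\mu)\ \le\ r+\frac{10K\sigma^2}{\kappa}\,e^{-\kappa R^2/(4\sigma^2)}.
\end{equation}

Now take $\kappa=8(\sigma^2/R^2)\log B$, so that the exponential equals $B^{-2}$. Combining \eqref{eq:below} and \eqref{eq:above} with $\nu\le\nu^*$,
\[
r\ \ge\ \frac{\sigma^2}{\nu^*+\kappa/\qmin^2}-\frac{10K\sigma^2}{\kappa B^2}
\ \ge\ \frac{\sigma^2}{\nu^*}-\frac{\sigma^2\kappa}{(\qmin\nu^*)^2}-\frac{10K\sigma^2}{\kappa B^2}.
\]
The right side does not depend on the policy, and it equals $\sigma^2/\nu^*-O(B^{-2}\log B)$ because $\nu^*=\Omega(B)$. This is the bound for PM, and multiplying by $K^2$ gives the bound for GM. Lemma~\ref{lem:budget} converts each to its second form.
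\end{proof}

\section{Method}\label{sec:method}

We analyze the estimators under an arbitrary plan in \S\ref{ss:est}, and insert the optimal plans in \S\ref{ss:plan}.

\subsection{Estimator design}\label{ss:est}

Let $\bar Y_z$ be the average response in group $z$, with $\bar Y_z=0$ if $N_z=0$. As in \citet{HSK}, we use
\[
\hat\theta_{\mathrm{PS}}=\sum_zq_T(z)\bar Y_z
\qquad\text{and}\qquad
\hat\theta_{\mathrm{VM}}=\bar Y=(\bar Y_1,\dots,\bar Y_K).
\]
Neither requires knowledge of $R$ or $\sigma$. In the common form, both correspond to $\hat\mu=\bar Y$.

\begin{theorem}\label{thm:est}
In either problem, let $\vn$ be a plan with $\nu=\neff(\vn,q)>0$. Then, for every $P\in\cP$,
\[
\E L(\bar Y-\mu)\ \le\ \frac{\sigma^2}{\nu}+\frac{3\sigma^2}{(\qmin\nu)^2}+KR^2e^{-\qmin^2\nu}.
\]
\end{theorem}

In particular, if the sample grows with a fixed mixture $\bar q_\vn$, the last two terms are $O((\vone^\top\vn)^{-2})$.

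\begin{proof}
Given the labels, the errors $\bar Y_z-\mu_z$ are independent. If $N_z>0$, the error has mean zero and variance at most $\sigma^2/N_z$. If $N_z=0$, it is the constant $-\mu_z$. Reading $0/0$ as $0$, we obtain from \eqref{eq:max} and \eqref{eq:bv} that
\begin{equation}\label{eq:ub}
\E L(\bar Y-\mu)\le\sum_{z\in S}\Bigl(\sigma^2q(z)^2\,\E\,\frac{\Ind{N_z>0}}{N_z}+R^2\Pr(N_z=0)\Bigr).
\end{equation}
For $t\in[0,1]$, independence of the draws gives
\[
\E(1-t)^{N_z}=\prod_m\bigl(1-tq_m(z)\bigr)^{n_m}\le e^{-t\lambda_z}.
\]
At $t=1$ this says $\Pr(N_z=0)\le e^{-\lambda_z}$. Next, because $k+2\le3k$ when $k\ge1$, every integer $k\ge0$ satisfies
\[
\frac{\Ind{k>0}}{k}\le\frac1{k+1}+\frac3{(k+1)(k+2)}=\int_0^1(1+3t)(1-t)^k\,dt .
\]
Setting $k=N_z$ and taking expectations,
\[
\E\,\frac{\Ind{N_z>0}}{N_z}\le\int_0^\infty(1+3t)e^{-t\lambda_z}\,dt=\frac1{\lambda_z}\Bigl(1+\frac3{\lambda_z}\Bigr).
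\]
Substitute both estimates into \eqref{eq:ub}, bound $3/\lambda_z$ and $e^{-\lambda_z}$ using \eqref{eq:count}, and sum using \eqref{eq:neff}.
\end{proof}

\subsection{Sampling plan design}\label{ss:plan}

The bound of Theorem~\ref{thm:est} decreases in $\nu$, so it is smallest at the plans that appear in Theorem~\ref{thm:lb}.

\begin{theorem}\label{thm:opt}
The policies $(\vn_T^*,\hat\theta_{\mathrm{PS}})$ and $(\vn_U^*,\hat\theta_{\mathrm{VM}})$ satisfy
\begin{align*}
\sup_{P\in\cP}\Risk_\PM(\vn_T^*,\hat\theta_{\mathrm{PS}},P)&\le V_\PM(B)+O(B^{-2})\le\Risk^*_\PM(B)+O(B^{-2}\log B),\\
\sup_{P\in\cP}\Risk_\GM(\vn_U^*,\hat\theta_{\mathrm{VM}},P)&\le V_\GM(B)+O(B^{-2})\le\Risk^*_\GM(B)+O(B^{-2}\log B).
\end{align*}
\end{theorem}

\begin{proof}
Since $\nu^*=\Omega(B)$, the bound of Theorem~\ref{thm:est} at an optimal plan is $\sigma^2/\nu^*+O(B^{-2})$. Lemma~\ref{lem:budget} then gives the first inequality in each line, after multiplying by $K^2$ for GM. The second inequality is Theorem~\ref{thm:lb}.
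\end{proof}

\section{Conclusion}

Bounded means do not obstruct the conjugate normal calculation. Their only effect on the proof is the tail term in \eqref{eq:above}, and a prior worth $O(\log B)$ observations per group makes that term negligible. This gives the minimax theorem of \citet{HSK} for both estimands, with the same policies and leading constants, and with smaller remainders. Their extension to prediction is a separate result, which we have not treated.

\end{document}
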